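# Robust portfolios with an identity estimation-error matrix: possible loss curves and the cost of calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust portfolio model with an identity estimation-error matrix has one parameter, the radius $\kappa$ of the uncertainty set. In simulations of Cornuéjols, Elçi and Köppe, many radii improve on the Markowitz model, and a good radius is roughly inversely proportional to the sample size $N$. We determine how much of this behavior holds in general, for normal estimation errors and a known covariance matrix. The expected loss is nonincreasing in $N$ when $\kappa\sqrt N$ is held fixed, and its limit as $\kappa\to\infty$ does not depend on $N$. We show that, when the number of assets is unrestricted, these two laws characterize the continuous loss curves over any finite range of sample sizes, up to a scale factor and an arbitrarily small uniform error. A version for finitely many radii holds with independent assets. We also prove that a deterministic search over a fixed interval of positive radii needs order $\sqrt n$ evaluations of the loss in the worst case, where $n$ is the number of assets and the accuracy is a fixed fraction of the range of feasible expected returns. We find the exact leading constant, and a geometric grid attains it.

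*Key words:* portfolio optimization; robust optimization; estimation error; calibration; lower bounds

## 1. Introduction

An investor holds long positions in $n$ assets with expected return vector $\mu$ and covariance matrix $\Sigma$. Given a risk threshold $v$, the feasible portfolios form the set
$$\mathcal X=\{x\in\Delta: x^\top\Sigma x\le v\},\qquad \Delta=\{x\in\mathbb R^n:\mathbf 1^\top x=1,\ x\ge0\}.$$
The investor knows $\Sigma$ but sees only an estimate $\hat\mu\sim\text{Normal}(\mu,\Sigma/N)$. Maximizing $\hat\mu^\top x$, as in Markowitz (1952), leaves a gap between the true optimum and the return actually obtained (Broadie 1993). The robust model (Ben-Tal and Nemirovski 1999, Ceria and Stubbs 2006) subtracts a term $\kappa\sqrt{x^\top\Xi x}$, where $\Xi$ is an estimation-error matrix.

Cornuéjols et al. (2022) prove that a diagonal $\Xi$, chosen with knowledge of $\mu$, can make the loss arbitrarily small. They then turn to $\Xi=I$, that is, to
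$$\max_{x\in\mathcal X}\ \hat\mu^\top x-\kappa\|x\|, \tag{1}$$
and tabulate the percentage of the gap that (1) closes on two data sets. Each row of their tables is unimodal in $\kappa$, a wide range of radii beats the Markowitz model, and keeping $\kappa N$ constant works well. They propose a theoretical analysis of the identity matrix as a research direction. Cornuéjols et al. (2024) continue the empirical study and give a heuristic for the radius.

Related results are known for other models. For a fixed smooth problem, Gotoh et al. (2021) find an optimal robustness parameter of order $1/N$ as $N\to\infty$, with a sign that depends on the problem. In ridge regression, the cross-validation loss and the risk can have several local minima in the regularization weight (Stephenson et al. 2021, Yilmaz and Heckel 2022). Closest in spirit to our work, Chen et al. (2021) prescribe the ascents and descents of the risk of linear regression as the dimension grows. Mairal and Yu (2012) and Ndiaye et al. (2019) bound the size of grids that approximate a regularization path on a fixed data set. We know of no earlier characterization of the expected loss of (1) jointly in $N$ and $\kappa$, and of no matching bounds on the cost of minimizing it.

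**Our contribution.** We identify two laws that the expected loss always satisfies (Theorem 1). Our main result is the converse (Theorem 2). Over a finite range of sample sizes, any continuous nonnegative curves that obey these laws are uniformly close to the rescaled loss curves of some instance. Consequently, one may prescribe a positive radius for each of these sample sizes, and obtain an instance in which that radius closes 99% of the gap while no radius outside a narrow window around it closes more than 1%. Neither unimodality nor any formula for the best radius in terms of $N$ holds in general.

For finitely many pairs $(N,\kappa)$ with distinct positive values of $\kappa\sqrt N$, the percentages remain arbitrary even when the assets are independent and the risk constraint is redundant (Theorem 3).

For a given number of assets, a third law limits how fast the loss can grow as $\kappa$ decreases. We show that it is nearly sharp (Theorem 4). This yields the worst-case number of evaluations that a deterministic search needs to calibrate $\kappa$ on a fixed interval, up to a factor $1+o(1)$ as $n\to\infty$ (Theorem 5).

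Our instances have many assets and ill-conditioned covariance matrices. They limit what can be proved about (1) without further assumptions, and they do not contradict the simulations. Throughout, $\kappa$ is fixed before $\hat\mu$ is drawn.

Section 2 establishes the laws, and Section 3 proves the characterization. Section 4 treats independent assets. Section 5 studies the search for a radius, and Section 6 concludes.

## 2. Laws satisfied by the expected loss

An *instance* is a triple $(\mu,\Sigma,v)$ in which $\Sigma$ is positive definite, $v$ exceeds the minimum variance over $\Delta$, and $\mu$ is not a multiple of $\mathbf 1$. Let $x(y,\kappa)$ solve (1) with $\hat\mu=y$. For $\kappa>0$ the solution is unique (Cornuéjols et al. 2022, Proposition 1). For $\kappa=0$ it is unique for almost every $y$, because the support function of $\mathcal X$ is differentiable almost everywhere.

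Let $Z\sim\text{Normal}(0,\Sigma)$. For a positive integer $N$, the *expected loss* and the *fraction of the gap closed* are
$$L(N,\kappa)=\max_{x\in\mathcal X}\mu^\top x-\mathbb E\,\mu^\top x(\mu+Z/\sqrt N,\kappa),\qquad \Gamma(N,\kappa)=1-\frac{L(N,\kappa)}{L(N,0)}.$$
The tables of Cornuéjols et al. (2022) report estimates of $\Gamma$. We also use the range of feasible expected returns and the *normalized return*,
$$R=\max_{x\in\mathcal X}\mu^\top x-\min_{x\in\mathcal X}\mu^\top x>0,\qquad g(N,\kappa)=1-\frac{L(N,\kappa)}R\in[0,1].$$
Let $\chi_d$ denote the distribution of the norm of a standard normal vector in $\mathbb R^d$, and let $F_d$ be its distribution function. We set $F_d^{-1}(0)=0$ and $F_d^{-1}(1)=\infty$.

**Theorem 1.** *Every instance with $n$ assets has the following properties.*

1. *For each $k\ge0$, $L(N,k/\sqrt N)$ is nonincreasing in $N$.*
2. *The limit of $L(N,\kappa)$ as $\kappa\to\infty$ exists and does not depend on $N$.*
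3. *For each $N$, $F_n^{-1}(g(N,\kappa))/\kappa$ is nonincreasing in $\kappa>0$.*

*Proof.* We use two standard facts. First, $x(ty,t\kappa)=x(y,\kappa)$ for $t>0$. Second, $\mu^\top x(a\mu+z,\kappa)$ is nondecreasing in $a$. Indeed, if $x$ and $x'$ are optimal for $a<a'$, then adding the two optimality inequalities gives $(a'-a)\mu^\top(x'-x)\ge0$.

Part 1 follows because $x(\mu+Z/\sqrt N,k/\sqrt N)=x(\sqrt N\mu+Z,k)$. Part 2 follows by bounded convergence, because $x(y,\kappa)$ tends to the point of minimum norm in $\mathcal X$ as $\kappa\to\infty$.

For part 3, fix $\kappa>0$ and $\theta>1$. Let $G$ be standard normal in $\mathbb R^n$, and define
$$\psi(u)=\frac1R\Big(\mu^\top x(\mu+\Sigma^{1/2}u/\sqrt N,\kappa)-\min_{x\in\mathcal X}\mu^\top x\Big)\in[0,1].$$
Then $g(N,\kappa)=\mathbb E\psi(G)$. By the first fact, the portfolio for the radius $\kappa/\theta$ is $x(\theta\mu+\theta Z/\sqrt N,\kappa)$. The second fact then gives $g(N,\kappa/\theta)\ge\mathbb E\psi(\theta G)$.

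Let $r=F_n^{-1}(g(N,\kappa))$. It suffices to show that $\mathbb E\psi(\theta G)\ge F_n(r/\theta)$. If $r=\infty$, then $\psi=1$ almost everywhere and this is clear. Otherwise we use the argument of Neyman and Pearson (1933). The ratio of the density of $\theta G$ to that of $G$ is $h(\|u\|)$ for an increasing function $h$. Hence
$$\big(\psi(u)-\mathbb 1\{\|u\|\le r\}\big)\big(h(\|u\|)-h(r)\big)\ge0\quad\text{for all }u.$$
At $u=G$ the first factor has mean zero. Taking expectations therefore gives $\mathbb E\psi(\theta G)\ge\mathbb P(\theta\|G\|\le r)=F_n(r/\theta)$. □

The first law can be seen in Table 1 of Cornuéjols et al. (2022). The cells $(N,\kappa N)=(3,0.1)$ and $(12,0.2)$ have the same value of $\kappa\sqrt N$. Their entries correspond to losses of $1.09$ and $0.99$ times the loss of the equal-weight portfolio.

## 3. Characterizing the possible loss curves

### 3.1. Reformulating a finite choice as a portfolio problem

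A *menu* is a list of $m$ items $(A_j,B_j,C_j)\in\mathbb R^3$ in which the $A_j$ are not all equal. The *score* and the *deficit* of item $j$ at $(s,\kappa)$ are
$$U_j(s,\kappa)=A_j+sB_j-\kappa C_j,\qquad D_j(s,\kappa)=\max_iU_i(s,\kappa)-U_j(s,\kappa).$$
One should think of $A_j$ as a true return, of $sB_j$ as an apparent return created by estimation errors, and of $\kappa C_j$ as the robust penalty. The next proposition says that (1) can imitate the choice of an item with the highest score. We prove it in Appendix EC.1.1.

**Proposition 1.** *Fix a menu with $m$ items and an integer $d\ge2$. There is a constant $M$ such that, for all sufficiently small $\delta>0$, some instance with $m+d$ assets has the following properties.*

1. $\big|R/\delta-(\max_jA_j-\min_jA_j)\big|\le M\delta$.
2. *For every $N\ge1$ and $\kappa\ge0$, there are a random variable $S\sim\chi_d$ and a random item $J$, on a common probability space, such that*
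$$\big|L(N,\kappa)/\delta-(\max_jA_j-\mathbb EA_J)\big|\le M\delta,\qquad \mathbb E\,D_J(S/\sqrt N,\kappa)\le M(1+\kappa)\sqrt\delta .$$

### 3.2. Analysis of the loss curves

We now show that the first two laws are the only restrictions when $n$ is free. We regard $[0,\infty]$ as a compact interval.

**Theorem 2.** *Let $\bar N$ be a positive integer, and let $f(N,\cdot):[0,\infty]\to[0,\infty)$ be continuous for $N=1,\dots,\bar N$. The following statements are equivalent.*

(a) *$f(N,k)$ is nonincreasing in $N$ for every $k$, and $f(N,\infty)$ does not depend on $N$.*

(b) *For every $\epsilon>0$, there are an instance and a number $c>0$ such that*
$$\big|L(N,\kappa)/c-f(N,\kappa\sqrt N)\big|\le\epsilon\quad\text{for all }N\le\bar N\text{ and all }\kappa\ge0 .$$

*Proof.* If (b) holds, then parts 1 and 2 of Theorem 1 give the relations in (a) up to an error $2\epsilon$, for every $\epsilon$. So (b) implies (a).

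Assume (a) and fix $\epsilon>0$. We prove (b) with $4\epsilon$ in place of $\epsilon$.

*Step 1: The menu.* By uniform continuity, there are $q\ge2$ and $0=k_1<\dots<k_q<\infty$ such that, with $k_0=0$ and $k_{q+1}=\infty$,
$$|f(N,k)-f(N,k_i)|\le\epsilon\quad\text{for all }N\le\bar N,\ 1\le i\le q,\ k\in[k_{i-1},k_{i+1}]. \tag{2}$$
We create an item $(i,l)$ for each $i\le q$ and $l\le\bar N$. Let
$$A_{il}=-f(l,k_i)-\epsilon/l,$$
which is negative and, by (a), strictly increasing in $l$. Define
$$e_{i1}=0,\qquad e_{i,l+1}=e_{il}-(A_{i,l+1}-A_{il})\sqrt{l+1/2}.$$
For a large constant $H$, let
$$B_{il}=e_{il}-Hk_i^2,\qquad C_{il}=-2Hk_i .$$
This combines two classical devices: the implementation of a monotone allocation by transfers (see Rochet 1987) and the quadratic scoring rule (Brier 1950). Finally, we add an item $(0,B_0,0)$ with $B_0$ very negative. Thus $\max_jA_j=0$.

*Step 2: The best items.* Fix $N\le\bar N$. Put $s=1/\sqrt N$ and $k=\kappa\sqrt N$. Then
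$$U_{il}(s,\kappa)=A_{il}+se_{il}-sH(k-k_i)^2+sHk^2 .$$
Passing from $(i,l)$ to $(i,l+1)$ changes the score by
$$(A_{i,l+1}-A_{il})\Big(1-\sqrt{(l+1/2)/N}\Big).$$
This is positive for $l<N$ and negative for $l\ge N$. So for each $i$, the unique best $l$ is $N$.

If $k>k_{i+1}$, then $(k-k_i)^2-(k-k_{i+1})^2\ge(k_{i+1}-k_i)^2$. Hence $(i+1,l)$ beats $(i,l)$ once $H$ exceeds a bound that does not depend on $k$ or $N$. The case $k<k_{i-1}$ is symmetric. Fix such an $H$. Since $C_{1N}=0$, we can also fix $B_0$ so that $(1,N)$ beats the added item for all $\kappa$ and all $N\le\bar N$.

Every best item $j$ therefore has the form $(i,N)$ with $k\in[k_{i-1},k_{i+1}]$. By (2),
$$|A_j+f(N,\kappa\sqrt N)|\le2\epsilon. \tag{3}$$

The normalized scores $U_j/(1+\kappa)$ extend continuously to $\kappa=\infty$, where they equal $-C_j$. The best items there are the items $(q,l)$. They also satisfy (3), by (2) and because $f(l,\infty)=f(N,\infty)$.

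*Step 3: A uniform margin.* Call item $j$ *bad* for $(N,\kappa)$ if $|A_j+f(N,\kappa\sqrt N)|\ge3\epsilon$. For fixed $j$ and $N$, the radii for which $j$ is bad form a compact subset of $[0,\infty]$. On this set, the continuous extension of $D_j(1/\sqrt N,\kappa)/(1+\kappa)$ is positive, by Step 2. Moreover, $D_j$ is Lipschitz in $s$, uniformly in $\kappa$. Hence there are $\gamma,\zeta>0$ such that, for all $N\le\bar N$ and $\kappa\ge0$,
$$D_j(\sigma/\sqrt N,\kappa)\ge\gamma(1+\kappa)\quad\text{whenever $j$ is bad for $(N,\kappa)$ and }|\sigma-1|\le\zeta. \tag{4}$$

*Step 4: The instance.* Apply Proposition 1 to the menu $(A_j,B_j/\sqrt d,C_j)$. Its scores at $(S/\sqrt N,\kappa)$ are those of our menu at $(\sigma/\sqrt N,\kappa)$, where $\sigma=S/\sqrt d$. By (4) and Markov's inequality,
$$\mathbb P(J\text{ is bad})\le\mathbb P\big(|S/\sqrt d-1|>\zeta\big)+M\sqrt\delta/\gamma .$$
The right-hand side does not depend on $(N,\kappa)$. It becomes arbitrarily small when we first take $d$ large and then $\delta$ small. Furthermore,
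$$\big|L(N,\kappa)/\delta-f(N,\kappa\sqrt N)\big|\le M\delta+3\epsilon+\big(\max_j|A_j|+\max f\big)\,\mathbb P(J\text{ is bad}).$$
For suitable $d$ and $\delta$ this is at most $4\epsilon$, and we take $c=\delta$. □

Percentages hide the size of the Markowitz gap at each $N$. As a result, the two laws do not restrict them on any bounded interval of radii.

**Corollary 1.** *Let $K>0$. For $N=1,\dots,\bar N$, let $p_N:[0,K]\to(-\infty,1]$ be continuous with $p_N(0)=0$. For every $\epsilon>0$, there is an instance with*
$$|\Gamma(N,\kappa)-p_N(\kappa)|\le\epsilon\quad\text{for all }N\le\bar N\text{ and }\kappa\in[0,K].$$
*If $p_N(K)\le0$ for all $N$, we can also require $\Gamma(N,\kappa)\le\epsilon$ for all $N\le\bar N$ and $\kappa>K$.*

*Proof.* After multiplying the $p_N$ by a factor slightly below 1, we may assume that $0<a\le1-p_N\le b$ for some constants $a$ and $b$. Set $p_N(\kappa)=p_N(K)$ for $\kappa>K$, and let $\theta=a/b\le1$. Choose a continuous $\omega:[0,\infty]\to[0,1]$ that vanishes on $[0,K\sqrt{\bar N}]$ and has $\omega(\infty)=1$. Then
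$$f(N,k)=(1-\omega(k))\,\theta^N\big(1-p_N(k/\sqrt N)\big)+\omega(k)$$
satisfies (a), and $f(N,0)=\theta^N>0$. By Theorem 2, we can make $\Gamma(N,\kappa)$ uniformly close to $1-f(N,\kappa\sqrt N)/\theta^N$. This quantity equals $p_N(\kappa)$ for $\kappa\le K$. It is nonpositive for $\kappa>K$ when $p_N(K)\le0$. □

**Example 1.** Take $\bar N=120$, $K=121$ and $\epsilon=0.01$. Let $p_N$ be the tent function with peak 1 at $\kappa=N$ and support $[0.999N,1.001N]$. In the resulting instance, the radius $\kappa=N$ closes at least 99% of the gap for every $N\le120$. No radius outside the support of $p_N$ closes more than 1%. So the useful radius grows as the estimates improve, and no constant value of $\kappa N$ closes more than 1% of the gap at two of these sample sizes.

## 4. The class of independent assets

The instances of Proposition 1 have strongly correlated assets and a small feasible set that excludes the equal-weight portfolio. Irregular calibration curves do not depend on these features. The following proposition is proved in Appendix EC.1.2.

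**Proposition 2.** *Let $0=k_0<k_1<\dots<k_q$ and $\epsilon\in(0,1)$. There are a vector $Z$ of independent centered normal variables with positive variances and a partition $I_0,\dots,I_q$ of its indices with the following property. With probability greater than $1-\epsilon$, for every $j$, the maximizer of $Z^\top x-k_j\|x\|$ over $\Delta$ puts weight greater than $1-\epsilon$ on $I_j$.*

**Theorem 3.** *Let $(N_j,\kappa_j)$, $j=1,\dots,q$, be pairs for which the numbers $\kappa_j\sqrt{N_j}$ are positive and distinct. Let $p_1,\dots,p_q\le1$ and $\epsilon>0$. There is an instance with diagonal $\Sigma$ and $\mathcal X=\Delta$ such that $|\Gamma(N_j,\kappa_j)-p_j|\le\epsilon$ for all $j$.*

*Proof.* Order the pairs so that $k_j=\kappa_j\sqrt{N_j}$ increases. Put $k_0=0$ and $k_{q+1}=k_q+1$. Apply Proposition 2 to $k_0,\dots,k_{q+1}$ with a small tolerance $\epsilon'$. Let $\Sigma$ be the covariance matrix of $Z$, and take $v>\max_i\Sigma_{ii}$, so that $\mathcal X=\Delta$.

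Let $f_0=1$, $f_{q+1}=0$, and $f_j=1-p_j$ otherwise. Give each asset in $I_j$ the expected return $-\delta f_j$. The true optimum is then 0, and
$$L(N,k/\sqrt N)/\delta=\mathbb E\sum_jf_j\sum_{i\in I_j}x_i(\sqrt N\mu+Z,k).$$
The maximizer $x(Z,k)$ is almost surely unique, so $x(\sqrt N\mu+Z,k)\to x(Z,k)$ almost surely as $\delta\to0$. For each $N$, the limit of $L(N,k_j/\sqrt N)/\delta$ is therefore within $2\epsilon'\max_if_i$ of $f_j$. This includes the Markowitz model, which corresponds to $j=0$. Taking $\epsilon'$ and then $\delta$ small makes $\Gamma(N_j,\kappa_j)$ arbitrarily close to $1-f_j/f_0=p_j$. □

For example, Theorem 3 applies jointly to the forty cells with $N\in\{1,12,24,120\}$ and finite $\kappa$ in the design of Cornuéjols et al. (2022).

## 5. Finding the best radius

In this section we fix $N$ and write $g(\kappa)$ for $g(N,\kappa)$.

### 5.1. Sharpness of the third law

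Part 3 of Theorem 1 is necessary for every instance with $n$ assets. At $q$ radii, its strict form is also sufficient, up to an arbitrarily small error, if we allow $2q+1$ additional assets.

**Theorem 4.** *Let $d\ge2$, $\kappa_1>\dots>\kappa_q>0$ and $g_1,\dots,g_q\in(0,1)$. Suppose that the numbers $b_i=F_d^{-1}(g_i)/\kappa_i$ satisfy $b_1<\dots<b_q$. For every $\eta>0$, there is an instance with $d+2q+1$ assets such that $|g(\kappa_i)-g_i|\le\eta$ for all $i$.*

*Proof.* Put $\kappa_0=\infty$, $b_0=0$ and $b_{q+1}=\infty$. Choose $\tau_l\in(\kappa_l,\kappa_{l-1})$ for $l=1,\dots,q$. For $H>0$, consider the menu with the following $2q+1$ items:
$$\begin{aligned}(l,0)&:\ \Big(0,\ Hl\sqrt N,\ H\textstyle\sum_{j<l}b_j\Big),&&l=1,\dots,q+1,\\ (l,1)&:\ \Big(1,\ Hl\sqrt N,\ H\textstyle\sum_{j<l}b_j+1/\tau_l\Big),&&l=1,\dots,q.\end{aligned}$$
We compare scores at $(S/\sqrt N,\kappa_i)$, where $S\sim\chi_d$. Passing from $(l,0)$ to $(l+1,0)$ adds $H(S-\kappa_ib_l)$. Passing from $(l,0)$ to $(l,1)$ adds $1-\kappa_i/\tau_l$, which is positive for $l\le i$ and negative for $l>i$. Items with different $l$ tie for only one value of $S$. So the best item $J^*$ is almost surely unique.

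For almost every $S$ and all sufficiently large $H$, the index $l$ of $J^*$ satisfies $b_{l-1}<S/\kappa_i<b_l$. In that case $A_{J^*}=1$ exactly when $l\le i$, that is, when $S<\kappa_ib_i$. This event has probability $g_i$. Fix $H$ so that $|\mathbb EA_{J^*}-g_i|<\eta/2$ for all $i$.

Now apply Proposition 1. Let $W>0$ be the difference between the two highest scores, which is a function of $S$. For every $\gamma>0$,
$$\mathbb P(J\ne J^*)\le\mathbb P(W\le\gamma)+M(1+\kappa_i)\sqrt\delta/\gamma .$$
Hence $\mathbb P(J\ne J^*)\to0$ as $\delta\to0$. It follows that $R/\delta\to1$ and $L(N,\kappa_i)/\delta\to1-\mathbb EA_{J^*}$. Thus $g(\kappa_i)\to\mathbb EA_{J^*}$, and any sufficiently small $\delta$ works. □

### 5.2. Analysis of the number of evaluations

We model calibration by simulation as follows. Fix an interval $[\underline\kappa,\bar\kappa]$ with $0<\underline\kappa<\bar\kappa<\infty$. A *search* is a deterministic procedure that knows $n$, $N$ and this interval, and learns about the instance only through evaluations. In each evaluation, it selects a radius $\kappa$ in the interval, possibly using earlier answers, and receives a number within $\eta_n$ of $g(\kappa)$. At the end it outputs a radius $\hat\kappa$ in the interval.

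The search is *$\epsilon$-accurate* if, for every instance with $n$ assets and all admissible answers,
$$L(N,\hat\kappa)\le\inf_{\kappa\in[\underline\kappa,\bar\kappa]}L(N,\kappa)+\epsilon R.$$
Let $Q_n(\epsilon)$ be the smallest worst-case number of evaluations of such a search. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Fix $\epsilon\in(0,1)$, and suppose that $\eta_n>0$ and $\eta_n\to0$. Let $z_\epsilon=\Phi^{-1}((1+\epsilon)/2)$. As $n\to\infty$,*
$$Q_n(\epsilon)=(1+o(1))\,\frac{\log(\bar\kappa/\underline\kappa)}{z_\epsilon}\sqrt{\frac n2}.$$
*Searches that evaluate a geometric grid attain this bound.*

*Proof.* Write $\Lambda=\log(\bar\kappa/\underline\kappa)$. If $S\sim\chi_d$, the central limit theorem and the delta method show that $\sqrt{2d}\,\log(S/\sqrt d)$ converges in distribution to a standard normal variable. Since $\Phi$ is continuous,
$$\sup_{u\in\mathbb R}\Big|F_d\big(\sqrt d\,e^{u/\sqrt{2d}}\big)-\Phi(u)\Big|\to0\quad\text{as }d\to\infty. \tag{5}$$

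*Upper bound.* Fix $t\in(0,z_\epsilon)$ and let $h=t\sqrt{2/n}$. Evaluate the radii $\underline\kappa e^{ih}$ for $i=0,\dots,\lfloor\Lambda/h\rfloor$, and output one with the largest answer.

For each $\kappa$ in the interval, there is a grid point $\kappa'\in[e^{-h}\kappa,\kappa]$. By part 3 of Theorem 1 and (5),
$$g(\kappa)-g(\kappa')\le\sup_{r>0}\big(F_n(r)-F_n(e^{-h}r)\big)=2\Phi(t)-1+o(1).$$
The errors in the answers cost at most $2\eta_n$ more. Since $2\Phi(t)-1<\epsilon$, the search is $\epsilon$-accurate for large $n$. It uses at most $\Lambda\sqrt{n/2}/t+1$ evaluations.

*Lower bound.* Fix $t>t'>z_\epsilon$. Let $h=t\sqrt{2/n}$ and $p=\Phi(-t')$, so that $1-2p>\epsilon$. Consider a search with at most $Q\le\Lambda/h-2$ evaluations, and answer each of them with $p$. Let $E$ consist of the evaluated radii and the output.

The set $E$ cuts the interval into at most $Q+2$ pieces. So there is an open subinterval $(a,b)$, disjoint from $E$, with $\log(b/a)\ge h$.

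Put $q=|E|+1$ and $d=n-2q-1$. Then $q=O(\sqrt n)$, so $d/n\to1$. Let $r_-=F_d^{-1}(p)$ and $r_+=F_d^{-1}(1-p)$. By (5),
$$\log(r_+/r_-)=(1+o(1))\,t'\sqrt{2/n}<h$$
for large $n$. We can therefore choose $\kappa^*\in(a,b)$ with $\kappa^*/a>r_+/r_-$.

Assign the target $p$ to every radius in $E$, and the target $1-p$ to $\kappa^*$. The ratios $r_-/\kappa$ are strictly decreasing on $E$. They exceed $r_+/\kappa^*$ for $\kappa\le a$, and they are smaller than $r_+/\kappa^*$ for $\kappa\ge b$. Hence the targets satisfy the hypothesis of Theorem 4.

Apply that theorem with an error below $\min\{\eta_n,(1-2p-\epsilon)/2\}$. We obtain an instance with $n$ assets for which all our answers are admissible and $g(\kappa^*)-g(\hat\kappa)>\epsilon$. So the search is not $\epsilon$-accurate, and $Q_n(\epsilon)>\Lambda\sqrt{n/2}/t-2$ for large $n$.

Letting $t\to z_\epsilon$ in both bounds completes the proof. □

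## 6. Conclusion

We have described, up to scale and uniform approximation, all the loss curves that an identity estimation-error matrix can produce over a finite range of sample sizes. The only general comparison between sample sizes at finite radii keeps $\kappa\sqrt N$ constant. The success of keeping $\kappa N$ constant must therefore come from the structure of particular markets. In the worst case, no deterministic adaptive search for the radius is asymptotically better than a geometric grid.

It remains open which further laws hold when the condition number of $\Sigma$ is bounded, and whether such a bound reduces the number of evaluations. Radii that depend on $\hat\mu$ also lie outside our analysis.

## E-Companion

### EC.1. Additional proofs

#### EC.1.1. Proof of Proposition 1

The first $m$ assets represent the items. Each item leaves a different amount of the risk budget unused, and the optimizer spends this amount on $d$ directions that carry only noise. Constants in $O(\cdot)$ depend only on the menu and on $d$.

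*The instance.* Fix a positive vector $p\in\mathbb R^d$ with $\mathbf 1^\top p=1$ that is not a multiple of $\mathbf 1$. Then there is $u\in\mathbb R^d$ with $\mathbf 1^\top u=0$ and $p^\top u=\|p\|$. Write $x\in\mathbb R^{m+d}$ as $x=(\delta w,y)$ with $w\in\mathbb R^m$ and $y\in\mathbb R^d$. Define the linear maps
$$z(x)=\delta^{-4}\big[y-(1-\delta)(\mathbf 1^\top x)p-\delta(C^\top w)u\big],\qquad t(x)=\delta^{-2}\,\mathbf 1^\top x-\delta B^\top w .$$
The instance is given by
$$\mu^\top x=\delta A^\top w,\qquad x^\top\Sigma x=\delta^2\big(\|z(x)\|^2+t(x)^2+\delta^2\|x\|^2\big),\qquad v=\delta^{-2}+1 .$$
The matrix $\Sigma$ is positive definite, and $\mu=(A,0)$ is not a multiple of $\mathbf 1$.

Suppose that $\mathbf 1^\top x=1$, and write $z=z(x)$. The risk constraint becomes
$$\|z\|^2\le\delta^{-2}+2\delta^{-1}B^\top w-\delta^2(B^\top w)^2-\delta^2\|x\|^2 . \tag{EC.1}$$
The definition of $z$, and the sum of its coordinates, give
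$$y=(1-\delta)p+\delta(C^\top w)u+\delta^4z,\qquad \mathbf 1^\top w=1-\delta^3\,\mathbf 1^\top z . \tag{EC.2}$$

*Feasible portfolios.* Let $x\in\mathcal X$. Since $w\ge0$ and $\mathbf 1^\top w\le1/\delta$, (EC.1) gives $\|z\|=O(1/\delta)$. Then (EC.2) gives $\mathbf 1^\top w=1+O(\delta^2)$. So $\bar w=w/\mathbf 1^\top w$ is a probability vector, and $w=\bar w+O(\delta^2)$. Using (EC.1) and (EC.2) once more, we obtain, for small $\delta$,
$$\|z\|\le\delta^{-1}+B^\top w,\qquad \|x\|=(1-\delta)\|p\|+\delta\,C^\top w+O(\delta^2). \tag{EC.3}$$

Conversely, take an item $j$ and a unit vector $e\in\mathbb R^d$. Set
$$z=(\delta^{-1}+B_j-\sqrt\delta)\,e,\qquad w_j=1-\delta^3\,\mathbf 1^\top z,\qquad w_i=0\ \ (i\ne j),$$
and define $y$ by (EC.2). Call the resulting vector $x^{j,e}$. Its coordinates sum to 1, and $z(x^{j,e})=z$. It is nonnegative for small $\delta$, because $w_j=1+O(\delta^2)$ and $y=p+O(\delta)$. The left and right sides of (EC.1) are, respectively,
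$$\delta^{-2}+2\delta^{-1}B_j-2\delta^{-1/2}+O(1)\qquad\text{and}\qquad\delta^{-2}+2\delta^{-1}B_j+O(\delta).$$
So $x^{j,e}$ satisfies the risk constraint strictly for small $\delta$. In particular, $v$ exceeds the minimum variance. These observations also show that
$$\max_{x\in\mathcal X}\mu^\top x/\delta=\max_jA_j+O(\delta^2),\qquad\min_{x\in\mathcal X}\mu^\top x/\delta=\min_jA_j+O(\delta^2). \tag{EC.4}$$
This proves part 1.

*The robust portfolio.* Let $G\in\mathbb R^d$, $G_0\in\mathbb R$ and $G'\in\mathbb R^{m+d}$ be independent and standard normal. The vector $Z$ defined by
$$Z^\top x=\delta\big(G^\top z(x)+G_0\,t(x)+\delta\,G'^\top x\big)$$
has distribution $\text{Normal}(0,\Sigma)$. Put $S=\|G\|$, $s=S/\sqrt N$ and $Y=1+\kappa+S+|G_0|+\|G'\|$. By (EC.3), the objective of (1) at $x\in\mathcal X$, divided by $\delta$, equals
$$c_0+A^\top w+G^\top z/\sqrt N-\kappa\,C^\top w+O(\delta Y),$$
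where $c_0$ does not depend on $x$. By the Cauchy–Schwarz inequality and (EC.3), this is at most
$$c_0+s/\delta+\sum_j\bar w_jU_j(s,\kappa)+O(\delta Y).$$
At $x^{j,e}$ with $e=G/S$, it equals
$$c_0+s/\delta+U_j(s,\kappa)+O(\sqrt\delta\,Y).$$
Taking $j$ to be a best item, we see that the optimal portfolio satisfies
$$\sum_j\bar w_jD_j(s,\kappa)=O(\sqrt\delta\,Y).$$

Given $(G,G_0,G')$, draw $J$ from the vector $\bar w$ of the optimal portfolio. Since $\mathbb EY=O(1+\kappa)$, we obtain the second inequality of part 2. The expected true return of this portfolio, divided by $\delta$, is $\mathbb EA_J+O(\delta^2)$. Together with (EC.4), this gives the first inequality. □

#### EC.1.2. Proof of Proposition 2

*The maximizer.* Let $V(\lambda)=\sum_i(Z_i-\lambda)_+^2$. For $k>0$, let $\lambda(k)$ be the unique solution of $V(\lambda)=k^2$. For $x\in\Delta$ and $\lambda=\lambda(k)$,
$$Z^\top x-k\|x\|\le\lambda+(Z-\lambda\mathbf 1)_+^\top x-k\|x\|\le\lambda .$$
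Equality holds when $x$ is proportional to $(Z-\lambda\mathbf 1)_+$, so this portfolio is the maximizer. For $k=0$, the maximizer holds only the asset with the largest $Z_i$.

*Blocks.* Fix $\lambda,c>0$. For $X\sim\text{Normal}(0,\sigma^2)$, let $m_r=\mathbb E(X-\lambda)_+^r$. A *$(\lambda,c)$-block* consists of $b=\lceil c/m_2\rceil$ independent copies $X_1,\dots,X_b$ of $X$. We claim that, as $\sigma\to0$,
$$\sum_i(X_i-\lambda)_+^2\to c\qquad\text{and}\qquad\max_i\,(X_i-\lambda)_+\to0\qquad\text{in probability}. \tag{EC.5}$$
Let $\varphi_\sigma$ be the density of $X$. Then
$$m_r=\varphi_\sigma(\lambda)\int_0^\infty t^re^{-\lambda t/\sigma^2-t^2/(2\sigma^2)}\,dt=(1+o(1))\,\varphi_\sigma(\lambda)\,r!\,(\sigma^2/\lambda)^{r+1}.$$
Thus $m_2\to0$ and $m_4/m_2\to0$, which gives $bm_2\to c$ and $bm_4\to0$. The number $bm_4$ bounds both the variance of the sum and the fourth moment of the maximum in (EC.5). The claim follows.

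*The induction.* Put $k_{q+1}=k_q+1$, and let
$$c_j=\frac{k_j^2+k_{j+1}^2}2,\qquad\theta=\frac14\min_{0\le j\le q}\big(k_{j+1}^2-k_j^2\big).$$
Let $V_j$ be the function $V$ of the market $I_0\cup\dots\cup I_j$. We construct the groups $I_j$ and levels $\lambda_j>0$ so that the following statements hold together with probability greater than $1-\epsilon$.

(i) $|V_j(\lambda_j)-c_j|<\theta$.

(ii) In the market $I_0\cup\dots\cup I_j$, for each $l\le j$, the maximizer for $k_l$ puts weight greater than $1-\epsilon$ on $I_l$.

For $j=0$, take $\lambda_0=1$ and let $I_0$ be a $(1,c_0)$-block with small $\sigma$.

Suppose that the construction has reached $j<q$. Since $V_j$ is continuous, we can choose $\lambda_{j+1}\in(0,\lambda_j)$ so close to $\lambda_j$ that the event
$$\mathcal E=\big\{\text{(i), (ii), and }|V_j(\lambda_{j+1})-c_j|<\theta\big\}$$
still has probability greater than $1-\epsilon$. Let $I_{j+1}$ be an independent $(\lambda_{j+1},c_{j+1}-c_j)$-block. The assertions below hold on $\mathcal E$, outside an event whose probability tends to zero as $\sigma\to0$.

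By (EC.5), statement (i) holds for $j+1$, and all new variables are below $\lambda_j$. Since $V_j(\lambda_j)>k_j^2$, the largest old variable exceeds $\lambda_j$, and so do the thresholds $\lambda(k_1),\dots,\lambda(k_j)$. Hence the new assets do not change the maximizers for $k_0,\dots,k_j$.

Finally, let $\lambda=\lambda(k_{j+1})$ in the enlarged market. Statement (i) for $j+1$ gives $\lambda>\lambda_{j+1}$. The old assets therefore contribute at most $V_j(\lambda_{j+1})<k_{j+1}^2-\theta$ to $V_{j+1}(\lambda)=k_{j+1}^2$, and the new assets contribute at least $\theta$. Consequently,
$$\sum_{i\in I_{j+1}}(Z_i-\lambda)_+\ \ge\ \frac{\theta}{\max_{i\in I_{j+1}}(Z_i-\lambda_{j+1})_+},$$
which tends to infinity in probability by (EC.5). The corresponding sum over the $n_j$ old assets is at most $k_{j+1}\sqrt{n_j}$, a bound that does not depend on $\sigma$. So the weight on $I_{j+1}$ tends to 1.

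For small $\sigma$, statements (i) and (ii) therefore hold for $j+1$ with probability greater than $1-\epsilon$. The case $j=q$ is the proposition. □
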